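# A SHORT PROOF OF THE ORACLE PROPERTY OF PENALIZED PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lee, Lee, and Park (2012) estimate sparse loading vectors by variance screening followed by penalized principal component analysis (PCA). Their main theorem asserts that this procedure recovers each support and agrees to first order with an oracle that knows the supports. We show that the statement is false as printed, and give a short proof after adding an eigenvalue gap condition and a rank condition. The gap condition is automatic for fixed eigenvalues. The rank condition is automatic for one or two components, and in fixed Gaussian models it is necessary and sufficient. Both conclusions come from a single deterministic inequality, used twice. The proof needs no local asymptotic expansion and no Lagrange multipliers, and it relaxes the original conditions on the penalty weights and on the number of relevant variables.

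*Key words and phrases:* Constant rank, exact penalty, high-dimensional data, oracle property, penalized principal component analysis, sparsity.

## 1. Introduction

Suppose that $X^1,\dots,X^n$ are independent copies of a centered $d$-dimensional vector whose covariance matrix has sparse leading eigenvectors $\beta_1,\dots,\beta_K$. Ordinary PCA can be inconsistent when $d$ is not small relative to $n$, and Johnstone and Lu (2009) proposed to discard first the variables with small sample variance. Lee, Lee, and Park (2012), hereafter LLP, follow this screening by a PCA with a weighted $L_1$ penalty. Their Theorem 2 states that the resulting estimators (i) have the correct supports and (ii) behave to first order like PCA constrained to those supports.

That theorem cannot be proved exactly as printed, because it has counterexamples. With three components, orthogonality to the first two estimates can make the third support infeasible, so that the oracle does not even exist. With two components, support recovery can fail when the eigenvalue gap shrinks, however slowly. We therefore add a rank condition and a gap condition, and prove both conclusions for every global maximizer. Dimensions may grow, weights may be random, and signals may be weak, as in LLP. Among Gaussian models with fixed parameters, our result covers every model for which their assertion is true.

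The argument of LLP rescales the parameters, expands the criterion uniformly on local neighborhoods, and passes to a quadratic program with linearized constraints. A separate Kuhn–Tucker argument then produces the zeros. We know of no other proof. Here we simply compare the maximizer with two feasible vectors: the unpenalized solution on the true support, and its own normalized projection. The first comparison gives (ii) and the second gives (i). No preliminary consistency argument is needed, and after screening the only probabilistic tool is Markov's inequality.

The ingredients have a history. The curvature bound (A.1) is Lemma 3.2.1 of Vu and Lei (2012), and its consequence (A.2) is a form of the theorem of Davis and Kahan (1970). Comparing a point with its projection is the exact penalty argument of optimization theory; see Clarke (1983) and Burke (1991). Our rank condition is modeled on the constraint qualification of Janin (1984). Chen and Huang (2026) study related degeneracies of sparse orthonormal frames for algorithmic purposes. Exact equality with an oracle was proved for folded concave penalties by Fan, Xue, and Zou (2014), and for a semidefinite estimator of a principal subspace by Gu, Wang, and Liu (2014). Lei and Vu (2015) prove support recovery for a related subspace estimator, and Liu and Wang (2025) obtain an oracle property for loadings that need not be orthogonal. These statistical results concern estimators different from that of LLP.

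Section 2 sets out the model and the procedure. Section 3 states the results and explains why the added conditions are needed. The proofs are in the Appendix and use no result of LLP.

## 2. Methodology

### 2.1. The sparse factor model

The observations have mean zero and
$$
\operatorname{var}(X)=\sum_{j=1}^M\lambda_j\beta_j\beta_j^\top+\sigma^2I,\qquad \lambda_1>\dots>\lambda_M>\lambda_{M+1}:=0,
$$
where the $\beta_j$ are orthonormal. All parameters may depend on $n$, but the number $K\le M$ of vectors to be estimated is fixed. Let $\mathcal J(j)$ be the support of $\beta_j$, and put
$$
\mathcal I=\bigcup_{j\le M}\mathcal J(j),\qquad d_0=|\mathcal I|,\qquad \sigma_\ell^2=\operatorname{var}(X_\ell).
$$
Thus $\sigma_\ell^2=\sigma^2$ for $\ell\notin\mathcal I$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $y_J$ for the part of a vector $y$ supported on $J$.

### 2.2. Penalized PCA and the oracle

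Let $\tilde\Sigma=n^{-1}\sum_iX^iX^{i\top}$, with diagonal entries $\hat\sigma_\ell^2$. Given an estimator $\hat\sigma^2$ of $\sigma^2$ and a constant $C>1/2$, screening retains
$$
\hat{\mathcal I}=\{\ell:\hat\sigma_\ell^2\ge[1+n^{-1/2}(\log n)^C]\hat\sigma^2\}.
$$
Given weights $\mu_{j\ell}\ge0$, possibly random, one takes $\hat\beta_j$, for $j=1,\dots,K$ in turn, to be any maximizer of
$$
y^\top\tilde\Sigma y-\sum_\ell\mu_{j\ell}|y_\ell| \tag{2.1}
$$
over unit vectors supported on $\hat{\mathcal I}$ and orthogonal to $\hat\beta_1,\dots,\hat\beta_{j-1}$. The oracle $\beta_j^{\rm or}$ maximizes $y^\top\tilde\Sigma y$ over unit vectors supported on $\mathcal J(j)$ and orthogonal to $\beta_1^{\rm or},\dots,\beta_{j-1}^{\rm or}$. Both are signed to have nonnegative inner product with $\beta_j$.

These are the definitions of LLP. They also describe the procedure as equivalent to maximizing the sum of the $K$ criteria jointly, but it is not. If $K=d_0=2$ and all weights equal $1/n$, the quadratic part of the sum is constant, so the joint maximizers are signed coordinate vectors whatever the data. We use the successive definition throughout.

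## 3. Theoretical Properties

### 3.1. Oracle properties

The weights enter only through
$$
a=\max_{j\le K}\Big(\sum_{\ell\in\mathcal J(j)}\mu_{j\ell}^2\Big)^{1/2},\qquad
b=\min_{j\le K}\ \min_{\ell\in\mathcal I\setminus\mathcal J(j)}\mu_{j\ell},
$$
with the conventions $\min\emptyset=\infty$ and $\infty\cdot0=0$. In the following conditions, all constants are independent of $n$.

**(C1)** For some $c>0$ and $m>4(c+1)$, we have $d=O(n^c)$ and $\sup_{n,\ell}E|X_\ell/\sigma_\ell|^m<\infty$. For some $1/2<C_1<C<\kappa$,
$$
\min_{\ell\in\mathcal I}\sigma_\ell^2/\sigma^2\ge1+n^{-1/2}(\log n)^\kappa,\qquad
P\{|\hat\sigma^2/\sigma^2-1|>n^{-1/2}(\log n)^{C_1}\}\to0.
$$

**(C2)** The variances $\sigma_\ell^2$, $\ell\in\mathcal I$, are uniformly bounded. For $j\le K$, the size of $\mathcal J(j)$ is bounded and $|\beta_{j\ell}|\ge\delta>0$ on $\mathcal J(j)$.

**(C3)** $n^{1/2}a\to0$ and $n^{1/2}b/d_0\to\infty$ in probability.

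Conditions (C1) and (C2) are those of LLP, with the moment assumption written in the uniform form that their proof uses. Condition (C3) is weaker than their (3.5) and (3.6), which require $d_0\sim n^{C'}$ with $0\le C'<1/4$ and $n^{1/2}b/d_0^2\to\infty$. Their further assumption $m>4(2C'+1)$ is not needed.

The screening result is their Theorem 1, which we reprove for completeness.

**Theorem 1.** *Under* (C1), $P(\hat{\mathcal I}=\mathcal I)\to1$.

We now state the two added conditions. Call $x=(x_1,\dots,x_{j-1})$ *admissible* if its vectors are orthonormal and each $x_k$ is supported on $\mathcal J(k)$. Let $A_j(x)$ be the matrix $(x_{k\ell})_{k<j,\ \ell\in\mathcal J(j)}$. It expresses the orthogonality constraints on a vector supported on $\mathcal J(j)$.

**(G)** For some $\gamma>0$, $\lambda_j-\lambda_{j+1}\ge\gamma\lambda_1$ for all $j\le K$. Also $n^{1/2}\lambda_1\to\infty$.

**(R)** For some $\rho>0$ and all $j\le K$, every nonzero singular value of $A_j(x)$ is at least $\rho$ whenever $x$ is admissible and $\max_{k<j}\|x_k-\beta_k\|\le\rho$.

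**Theorem 2.** *Assume* (C1)–(C3), (G), *and* (R), *and put $r_n=(n^{1/2}\lambda_1)^{-1}$. With probability tending to one the oracle exists and is unique. Moreover, for all $j\le K$,*

(i) $P\{\operatorname{supp}\hat\beta_j=\mathcal J(j)\}\to1$;

(ii) $\|\beta_j^{\rm or}-\beta_j\|=O_p(r_n)$ *and* $\|\hat\beta_j-\beta_j^{\rm or}\|=o_p(r_n)$.

If $\lambda_1$ is bounded away from zero, (ii) gives $n^{1/2}(\hat\beta_j-\beta_j^{\rm or})\to0$ in probability, which is the first-order equivalence asserted by LLP. If $\lambda_1\to0$, the equivalence holds on the scale $r_n$.

Theorem 2 follows from a deterministic statement. Let $S$ and $\Sigma$ be the $\mathcal I\times\mathcal I$ blocks of $\tilde\Sigma$ and $\operatorname{var}(X)$, and put
$$
E=S-\Sigma,\qquad \varepsilon=\|E\|,\qquad \varepsilon_0=\max_{j\le K}\|E_{\mathcal J(j)\times\mathcal J(j)}\|.
$$

**Proposition 1.** *Assume* (R), *the gap inequalities in* (G), *and the lower bound $\delta$ in* (C2). *There is a constant $H=H(K,\gamma,\rho,\delta)$ with the following property. If $\hat{\mathcal I}=\mathcal I$ and $S$ is any symmetric matrix for which*
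$$
H(a+\varepsilon_0)\le\lambda_1,\qquad b>H(a+\varepsilon), \tag{3.1}
$$
*then the oracle exists and is unique, and for $j\le K$,*
$$
\operatorname{supp}\hat\beta_j=\mathcal J(j),\qquad
\|\hat\beta_j-\beta_j^{\rm or}\|\le\frac{Ha}{\lambda_1},\qquad
\|\beta_j^{\rm or}-\beta_j\|\le\frac{H\varepsilon_0}{\lambda_1}.
$$

In particular, under (3.1) the estimator equals the oracle when the weights vanish on the true supports.

### 3.2. The added conditions

#### 3.2.1. The rank condition

Condition (R) always holds for $K\le2$, with $\rho=\delta/2$. Indeed, the single row of $A_2(x)$ is zero or has norm at least $\delta/2$. It also holds if, for all $k<j$, the set $\mathcal J(k)$ is contained in or disjoint from $\mathcal J(j)$, since the nonzero rows are then orthonormal. For fixed loadings, continuity of singular values shows that (R) says exactly that each $A_j(x)$ has constant rank for admissible $x$ near the truth.

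The examples below are Gaussian, have $\hat\sigma^2=\sigma^2$, and satisfy all hypotheses of Theorem 2 of LLP with $C'=0$. Only the coordinates in $\mathcal I$ are displayed. By Theorem 1 we may work on the event $\hat{\mathcal I}=\mathcal I$.

**Example 1.** Take $M=K=3$, $\sigma=1$, $(\lambda_1,\lambda_2,\lambda_3)=(3,2,1)$, and
$$
\beta_1=\tfrac12(1,1,1,1)^\top,\quad \beta_2=\tfrac12(1,1,-1,-1)^\top,\quad \beta_3=\tfrac1{\sqrt2}(1,-1,0,0)^\top.
$$
Let the weights be zero on the supports and $n^{-1/4}$ elsewhere. Then $\hat\beta_1,\hat\beta_2$ are the first two eigenvectors of $S$. The law of $S$ is absolutely continuous with respect to a Wishart law with identity scale, whose eigenvectors are Haar distributed up to signs. Hence $\hat\beta_{11}\hat\beta_{22}-\hat\beta_{12}\hat\beta_{21}\ne0$ almost surely, and no unit vector supported on $\{1,2\}$ is orthogonal to both. Thus $P\{\operatorname{supp}\hat\beta_3=\mathcal J(3)\}\to0$, and $\beta_3^{\rm or}$ does not exist.

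More generally, (R) cannot be weakened in any fixed Gaussian model. In such models (C3) coincides with condition (3.6) of LLP.

**Theorem 3.** *Let $X$ be Gaussian and let $\hat\sigma^2$ be as in* (C1). *Suppose that $M$, $\sigma$, the $\lambda_j$, the supports, and the nonzero loadings do not depend on $n$. Then conclusion* (i) *holds for all weights satisfying* (C3) *if and only if* (R) *holds.*

#### 3.2.2. The gap condition

Condition (G) is automatic for fixed eigenvalues, and it also allows them to tend to zero together. Its second part follows from (C1) when $\sigma$ is bounded away from zero, because $\lambda_1\ge\sigma_\ell^2-\sigma^2$.

Some such control of scale is needed. Take $M=K=1$, $\beta_1=(1,1)^\top/\sqrt2$, $\lambda_1=\sigma^2=n^{-2}$, and both weights equal to $1/n$. Then $n$ times (2.1) is $-\|y\|_1+o_p(1)$ uniformly, so $\hat\beta_1$ approaches the coordinate axes while the oracle is consistent.

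Nor can $\gamma$ be allowed to tend to zero.

**Example 2.** Let $g\to0$ with $gn^{1/2}\to\infty$. Take $M=K=2$, $\sigma=1$, $\lambda_1=1+g$, $\lambda_2=1$, and
$$
\beta_1=(1,1,1)^\top/\sqrt3,\qquad \beta_2=(1,-1,0)^\top/\sqrt2.
$$
Let the only nonzero weight be $\mu_{23}=b=(gn)^{-1/2}$. Then $\hat\beta_1$ is the first eigenvector of $S$. Let $(\theta,\xi)$ be the second eigenpair, so that $\theta=2+O_p(n^{-1/2})$. On $\hat\beta_1^\perp$ the gap of $S$ tends to one. Hence (A.1) and optimality give
$$
\|\hat\beta_2-\xi\|=O_p(b)=o_p(g^{-1}n^{-1/2}).
$$

The eigenvalue equation gives $(\theta-2-g)\beta_1^\top\xi=\beta_1^\top E\xi$. In the same way, the component of $\xi$ along $(1,1,-2)^\top$ is $O_p(n^{-1/2})$. So $\xi\to\beta_2$ in probability. Since $n^{1/2}\beta_1^\top E\beta_2\Rightarrow N(0,4)$, we obtain $gn^{1/2}\hat\beta_{23}\Rightarrow N(0,4/3)$. Therefore $P(\hat\beta_{23}=0)\to0$, although $\beta_{23}=0$.

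We do not claim that (G) and (R) are necessary for every individual sequence of models varying with $n$.

## Appendix

### A.1. Proof of Theorem 1

Put $Y_\ell^i=(X_\ell^i/\sigma_\ell)^2-1$, and let $V$ bound its absolute moments of orders $2$ and $m/2$. Let $\nu=(\log n/n)^{1/2}$ and $W_\ell^i=\nu Y_\ell^i\,1\{|\nu Y_\ell^i|\le1\}$. The probability that any term is truncated is at most $ndV\nu^{m/2}\to0$.

Since $Y_\ell^i$ is centered, both $|EW_\ell^i|$ and $E(W_\ell^i)^2$ are at most $V\nu^2$. The inequality $e^w\le1+w+w^2$ on $[-1,1]$ then gives $E\exp(\pm\sum_iW_\ell^i)\le n^{2V}$. Hence
$$
P\Big\{\max_\ell\Big|\sum_iW_\ell^i\Big|>(2V+c+1)\log n\Big\}\le2dn^{-c-1}\to0.
$$
Thus $\max_\ell|\hat\sigma_\ell^2/\sigma_\ell^2-1|=O_p(\nu)$, and uniformly in $\ell$,
$$
\hat\sigma_\ell^2/\hat\sigma^2=(\sigma_\ell^2/\sigma^2)\{1+O_p(n^{-1/2}(\log n)^{C_1})\}.
$$
The first factor equals $1$ off $\mathcal I$ and is at least $1+n^{-1/2}(\log n)^\kappa$ on $\mathcal I$. The result follows because $C_1<C<\kappa$. ∎

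### A.2. Proofs of Proposition 1 and Theorem 2

We use Weyl's inequality: each ordered eigenvalue of a symmetric matrix, and each ordered singular value of any matrix, moves by at most the norm of a perturbation.

Also, let a symmetric matrix $B$ have leading unit eigenvector $u$, and let its two largest eigenvalues differ by at least $g>0$. Expansion in eigenvectors shows that every unit $y$ with $y^\top u\ge0$ satisfies
$$
\tfrac g2\|y-u\|^2\le g\{1-(y^\top u)^2\}\le u^\top Bu-y^\top By. \tag{A.1}
$$
If $y$ is a leading eigenvector of a symmetric $B'$, the right side is at most $(u-y)^\top(B-B')(u+y)$. In that case
$$
\|y-u\|\le4\|B-B'\|/g. \tag{A.2}
$$

**Proof of Proposition 1.** Work in $\mathbb R^{\mathcal I}$. Subtract $\sigma^2I$ from $S$ and $\Sigma$, and divide both matrices and all weights by $\lambda_1$. This changes neither estimator, so we may assume
$$
\Sigma=\sum_k\lambda_k\beta_k\beta_k^\top,\qquad\lambda_1=1.
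$$
Put $\eta=a+\varepsilon_0$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $K,\gamma,\rho,\delta$. We choose $H$ last, so that by (3.1) both $\eta$ and $(a+\varepsilon)/b$ are as small as required.

Suppose inductively that, for $k<j$, the oracle is uniquely defined and
$$
\operatorname{supp}\hat\beta_k=\mathcal J(k),\qquad\|\hat\beta_k-\beta_k^{\rm or}\|\lesssim a,\qquad\|\beta_k^{\rm or}-\beta_k\|\lesssim\varepsilon_0. \tag{A.3}
$$
This is vacuous for $j=1$. Write $J=\mathcal J(j)$.

*Step 1: the unpenalized problem.* For $x$ as in (R), let $P_x$ be the orthogonal projection onto the vectors supported on $J$ and orthogonal to $x_1,\dots,x_{j-1}$. By (R), every $y$ satisfies
$$
\|y-P_xy\|\le\|y_{J^c}\|+\rho^{-1}\|A_j(x)y_J\|\lesssim\|y_{J^c}\|+\sum_{k<j}|x_k^\top y|. \tag{A.4}
$$
Apply this to unit vectors in the range of $P_{x'}$, and then with $x$ and $x'$ exchanged. Since $P_x-P_{x'}=P_x(I-P_{x'})-(I-P_x)P_{x'}$, we get $\|P_x-P_{x'}\|\lesssim\sum_{k<j}\|x_k-x_k'\|$.

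Let $P$, $P_{\rm or}$, $P_0$ be the projections for the estimated, oracle, and true vectors. Only the $J\times J$ block of $S$ enters the following products, so (A.3) gives
$$
\|PSP-P_{\rm or}SP_{\rm or}\|\lesssim a,\qquad \|P_{\rm or}SP_{\rm or}-P_0\Sigma P_0\|\lesssim\varepsilon_0.
$$
The matrix $P_0\Sigma P_0$ has leading eigenvector $\beta_j$, with eigenvalue $\lambda_j\ge\gamma$ and gap at least $\gamma$. By Weyl's inequality, the other two matrices have positive leading eigenvalues and gaps at least $\gamma/2$. Their leading eigenvectors therefore lie in the ranges of the respective projections, and that of $P_{\rm or}SP_{\rm or}$ is the unique oracle $\beta_j^{\rm or}$. Let $u$ be that of $PSP$. By (A.2),
$$
\|u-\beta_j^{\rm or}\|\lesssim a,\qquad\|\beta_j^{\rm or}-\beta_j\|\lesssim\varepsilon_0. \tag{A.5}
$$

*Step 2: the basic inequality.* Let $v$ be a maximizer of (2.1), and put $t=\|v_{J^c}\|$. By (A.4), $\|v-Pv\|\lesssim t$. Take any unit vector $w=Pw$ with $\|w-\beta_j\|\lesssim\eta$. Changing the sign of $v$ if necessary, write
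$$
v=\omega w+z,\qquad 0\le\omega\le1,\quad z\perp w.
$$
Then $\|v-w\|\le2\|z\|$. The penalty at $v$ minus that at $w$ is at least $bt-a\|v-w\|$. Since $w$ is feasible,
$$
bt-2a\|z\|\le v^\top Sv-w^\top Sw=2\omega z^\top Sw+\big(z^\top Sz-\|z\|^2w^\top Sw\big). \tag{A.6}
$$

For the linear term, $z-Pz=v-Pv$ is orthogonal to $w$, and $\|(S-\lambda_jI)w\|\le\varepsilon+\|w-\beta_j\|$. Hence
$$
|(z-Pz)^\top Sw|=|(v-Pv)^\top(S-\lambda_jI)w|\lesssim(a+\varepsilon)t.
$$

For the quadratic term, $z$ is orthogonal to $\hat\beta_1,\dots,\hat\beta_{j-1},w$. So $|z^\top\beta_k|\lesssim\eta\|z\|$ for $k\le j$, and $z^\top\Sigma z\le\{\lambda_{j+1}+O(\eta^2)\}\|z\|^2$. Since $z_{J^c}=v_{J^c}$ and $\|z\|\le1$,
$$
z^\top Ez=z_J^\top Ez_J+z_{J^c}^\top E(z+z_J)\le\varepsilon_0\|z\|^2+2\varepsilon t.
$$
Finally, $w^\top Sw\ge\lambda_j-O(\eta)$. The parenthesis in (A.6) is thus at most $-\frac\gamma2\|z\|^2+2\varepsilon t$.

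Absorbing the multiples of $(a+\varepsilon)t$ into $bt/2$, we obtain
$$
\boxed{\ \frac\gamma2\|z\|^2+\frac b2\,t\ \le\ 2a\|z\|+2\,|(Pz)^\top Sw|.\ } \tag{A.7}
$$

*Step 3: two choices of $w$.* Each choice makes the last term of (A.7) vanish.

First take $w=u$, as (A.5) permits. Then $PSu$ is a multiple of $u$ and so is orthogonal to $z$. Thus $\|z\|\le4a/\gamma$, and $\|v-u\|\lesssim a$. By (A.5),
$$
\|v-\beta_j^{\rm or}\|\lesssim a,\qquad\|v-\beta_j\|\lesssim\eta.
$$
In particular, the sign of $v$ agrees with our convention, and $v_\ell\ne0$ on $J$ because $|\beta_{j\ell}|\ge\delta$.

Next take $w=Pv/\|Pv\|$, which is permitted because $\|Pv-u\|\le\|v-u\|\lesssim a$. Now $z=v-Pv$, so $Pz=0$ and $\|z\|\lesssim t$. Then (A.7) gives $bt\lesssim at$, and (3.1) forces $t=0$. This proves (A.3) for $k=j$. ∎

**Proof of Theorem 2.** By (C1) and (C2), the entries of $E$ have mean zero and variance $O(1/n)$, uniformly. Markov's inequality for squared Frobenius norms gives $\varepsilon=O_p(d_0n^{-1/2})$ and $\varepsilon_0=O_p(n^{-1/2})$. By (C3), (G), and Theorem 1, both (3.1) and $\hat{\mathcal I}=\mathcal I$ hold with probability tending to one. Proposition 1 now gives (i) and (ii). ∎

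### A.3. Proof of Theorem 3

Sufficiency follows from Theorem 2. Suppose (R) fails, and let $j$ be the first index at which the rank is not locally constant. Put $J=\mathcal J(j)$, and let $r$ be the rank of $A_j$ at the true vectors. There are then admissible $x$ arbitrarily near the truth with $\operatorname{rank}A_j(x)>r$.

Use the weight $b=n^{-1/4}$ off all supports, and weight zero on $\mathcal J(k)$ for $k\ne j$. We work on events of probability tending to one. By Proposition 1 for the first $j-1$ components, $\hat x=(\hat\beta_1,\dots,\hat\beta_{j-1})$ equals the oracle system $x(S)$ and is within $O_p(n^{-1/2})$ of the truth.

The map $S\mapsto x(S)$ is real analytic on a ball around $\Sigma$. Indeed, at each earlier step the rank is constant, so the projection is a rational function of a fixed set of independent rows, and a simple eigenvector depends analytically on its matrix. The image contains every admissible $x$ near the truth: choose an orthogonal $O$ near $I$ with $O\beta_k=x_k$ for $k<j$, and take $S=O\Sigma O^\top$.

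Hence some minor of order $r+1$ of $A_j(x(S))$ is a nonzero analytic function, and it vanishes only on a null set. Since $S$ has a density for $n\ge d_0$, the $(r+1)$th singular value $s$ of $A_j(\hat x)$ is positive. By Weyl's inequality, $s=O_p(n^{-1/2})$.

Let $z$ be a corresponding unit right singular vector, extended by zero off $J$, and put
$$
h=z-\sum_{k<j}(\hat\beta_k^\top z)\hat\beta_k.
$$
Both $z$ and $h$ are orthogonal to every feasible vector supported on $J$. Also $h\perp\hat\beta_k$ for $k<j$, $z^\top h=1-s^2$, and $\|h_{J^c}\|_1\le d_0^{1/2}s$. Complete the weights in two ways, both satisfying (C3):
$$
\mu_{j\ell}^\pm=\alpha(1\pm z_\ell\operatorname{sgn}\beta_{j\ell}),\qquad\ell\in J,\quad\alpha=n^{-5/8}.
$$
Let $F^\pm$ be the resulting criteria (2.1), with maximizers $v^\pm$. All weights tend to zero, $S\to\Sigma$, and $\hat x$ is consistent. The fixed gap therefore gives $v^\pm\to\beta_j$ in probability, so both have the signs of $\beta_j$ on $J$.

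Suppose both are supported on $J$. For $y$ with these signs, $F^+(y)-F^-(y)=-2\alpha z^\top y$, which vanishes at $v^+$ and $v^-$. Hence $v=v^+$ maximizes both criteria. Along the feasible curve $(v+\tau h)/\|v+\tau h\|=v+\tau h+O(\tau^2)$, the change in $F^\pm$ is
$$
\tau\{D\mp\alpha(1-s^2)\}-|\tau|\,b\|h_{J^c}\|_1+O(\tau^2),\qquad D=2h^\top Sv-\alpha h^\top\operatorname{sgn}\beta_j.
$$
This is nonpositive for both criteria and both signs of $\tau$. Consequently
$$
n^{-5/8}(1-s^2)\le b\,d_0^{1/2}s=O_p(n^{-3/4}),
$$
an event whose probability tends to zero. The probabilities of correct selection under the two schemes thus sum to at most $1+o(1)$, so (i) fails for at least one of them. ∎
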